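# The Exact Gain from Derivative Samples in ℓ₁ Recovery of Very Sparse Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the exact leading constant, how many uniform random points ℓ₁ minimization needs to recover a sparse trigonometric polynomial from derivative data. The polynomial has random signs and $s$ nonzero coefficients among the $M$ frequencies in $[-q,q]^d$, where $(\log M)^3\le s\le M^{o(1)}$. For fixed $d$, recovery has a sharp threshold at $\Lambda s\log M$ points, where $\Lambda$ is the value of an extremal problem for Christoffel functions. For uniformly random supports, this settles in our regime the question of Xu and Zhou on the best directions and the best derivative weight. Without weights, coordinate directions are optimal, and $r$ derivatives divide the number of points by less than $1+r/3$; for $r=1$ the factor is $4/\pi$. With normalized columns, exactly one derivative weight of the form $a/q$ gives the full factor $r+1$. For fixed $q$, random supports and $d\to\infty$, gradients lower the threshold from $sd\log(2q+1)$ to an explicit multiple of $s$.

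**AMS subject classifications:** 65D15, 42A05, 41A63, 94A12

**Key words:** gradient-enhanced ℓ₁ minimization, lower bounds, phase transition, Christoffel function, Riesz products.

## 1 Introduction

Compressed sensing reconstructs a sparse expansion from few evaluations. When evaluations are expensive and derivatives are cheap, as with adjoint solvers, it is natural to add the derivatives to the data. Xu and Zhou [19] studied this approach for trigonometric polynomials and proved that derivatives along admissible directions decrease the coherence of the measurement matrix. Their work raises two questions, the second of which they pose explicitly.

- **The size of the gain.** How many sampling points do the derivatives save?
- **The best use of derivatives.** Which directions should be chosen, and which weight $\alpha$ should the derivative rows receive?

Sufficient conditions for recovery cannot settle these questions. We prove a lower bound for the ℓ₁ program itself, and an upper bound with the same constant.

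### 1.1 Sparse recovery from derivative data

Let $\Gamma=[-q,q]^d\cap\mathbb Z^d$, $M=\#\Gamma$, and
$$f(z)=\sum_{t\in S}c_te^{it\cdot z},\qquad S\subset\Gamma,\quad \#S=s.$$
At points $z_1,\dots,z_N$ we observe $P_j(\nabla)f(z_j)$. Here $P_j$ is a vector of $n_j$ linearly independent real homogeneous polynomials, possibly of different degrees. The sequence $(P_j)$ has a fixed period $L$, and $\operatorname{av}_j$ denotes the average over a period. This covers the two problems of [19], the second with periodic data.

- **Problem 1.** Every point supplies $f,D_{v_1}f,\dots,D_{v_r}f$.
- **Problem 2.** The point $z_j$ supplies one derivative $D_{v_j}^{\tau_j}f$, where $\tau_j\ge0$.

We minimize $\sum_kw_k|c_k|$ subject to the data, with weights $w_k>0$. In the variables $x_k=w_kc_k$ this is
$$\min\|x\|_1\quad\text{subject to}\quad Ax=Ax^0,\qquad (Ax)_j=\sum_{k\in\Gamma}x_k\phi_{jk}e^{ik\cdot z_j},\tag{1.1}$$
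where $x^0$ represents $f$ and $\phi_{jk}=P_j(k)/w_k$. Rows of $A$ may be rescaled freely.

### 1.2 The random model

All limits are taken as $M\to\infty$, under the following assumptions.

- **(H1)** The points $z_j$ are independent and uniform on $[-\pi,\pi)^d$.
- **(H2)** $c_t=\epsilon_tb_t$, where the $b_t$ are arbitrary nonzero complex numbers and the $\epsilon_t$ are independent fair signs, independent of the points.
- **(H3)** $s\ge(\log M)^3$ and $\log s=o(\log M)$.

A *random support* is a uniformly chosen $s$-subset of $\Gamma$, independent of the points and signs. The recovery experiments in [19] use random supports and satisfy (H1) and (H2).

We call $N^*$ the *threshold* if, for each fixed $\varepsilon\in(0,1)$, the following hold with probability tending to one:

- if $N\ge(1+\varepsilon)N^*$, then $x^0$ is the unique minimizer of (1.1);
- if $N\le(1-\varepsilon)N^*$, then $x^0$ is not a minimizer.

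Adding points shrinks the feasible set. It therefore suffices to treat multiples of $L$ with $N\sim(1\pm\varepsilon)N^*$, and we always assume that $L$ divides $N$.

### 1.3 Our contribution

Assume (H1)–(H3). Fix $d$, let $w_k=w(k/q)$ with $w$ positive and continuous, and suppose that the $P_j$ have no common zero. If the empirical distribution of $S/q$ converges to $\nu$, we show that the threshold is
$$N^*=\Lambda\,s\log M,\qquad \Lambda=\sup_\mu\int\frac{d\nu}{K_\mu}.$$
Here $\mu$ is a probability measure on the cube and $1/K_\mu$ is the Christoffel function defined in (2.7). Function values alone give $\Lambda=1$, so $1/\Lambda$ is the gain from derivatives. There is no gain when $\nu$ is a point mass.

For Problem 1 with random supports we obtain the following thresholds.

| Regime | Program | Threshold |
|---|---|---|
| $d$ fixed, best $r$ directions | $w\equiv1$ | $s\log M\int_{[0,1]^r}(1+\lVert u\rVert^2)^{-1}du$ |
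| $d$ fixed, $r$ coordinate directions | normalized columns, best $\alpha=a/q$ | $s\log M/(r+1)$ |
| $q$ fixed, $d\to\infty$, full gradient | $w\equiv1$ | $\kappa_qs$, with $\kappa_1\approx1.29$ |
| $q$ fixed, $d\to\infty$, full gradient | normalized columns, fixed $\alpha>0$ | $s\log(2q+1)$ |

We also compute thresholds for higher derivatives and for the instance of Problem 2 tested in [19].

### 1.4 Related work

Recovery of a fixed polynomial from $O(s\log M)$ random values is due to Candès, Romberg and Tao [5] and Rauhut [14]. For gradient data, [8, 13, 19] compare coherence parameters or null spaces. Adcock and Sui [1] obtain error bounds in a stronger norm under essentially the sufficient sampling condition known for function values. General block sampling is analyzed in [3], up to constants and logarithms. None of these results determines the ratio between the numbers of points needed with and without derivatives.

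Sharp constants are known for Gaussian matrices [6], and [20] gives a criterion for the Gaussian transition to persist. Our thresholds generally differ from the Gaussian one, since they depend on the location of the support.

The upper bound adapts the random-sign certificate of [4]. The lower bound combines two classical devices, Riesz products and truncated second moments. The duality in (2.8) is in the spirit of Kiefer and Wolfowitz [10], and the optimal weight comes from the normalization of Tyler [17] and Forster [7]. Lemma 3.1 follows Vaaler's method [18]; Barthe and Koldobsky [2] studied the corresponding Laplace transform for one direction.

### 1.5 Organization

Section 2 proves the two bounds and the formula for the threshold. Section 3 treats directions, weights and high dimensions. Section 4 contains examples, and Section 5 lists remaining questions.

## 2 Threshold analysis

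### 2.1 Preliminary results

The letters $c,C$ denote positive constants independent of $M$. We write $\|\cdot\|$ for Euclidean and operator norms, and integrals over the torus are normalized. Put $\sigma_t=c_t/|c_t|=\epsilon_t\omega_t$, where $\omega_t=b_t/|b_t|$.

**Lemma 2.1.** *Let $\zeta>0$.*

(a) (Hoeffding) *For real $a$, $\ \mathbb P(\sum_t\epsilon_ta_t\ge\zeta)\le\exp(-\zeta^2/(2\|a\|^2))$.*

(b) ([16, Theorem 1.6]) *Let $X_j$ be independent centered $s\times s$ matrices with $\|X_j\|\le R$. If $\|\sum\mathbb EX_jX_j^*\|$ and $\|\sum\mathbb EX_j^*X_j\|$ are at most $v$, then*
$$\mathbb P\Big(\big\|\sum X_j\big\|\ge\zeta\Big)\le2s\exp\Big(-\frac{\zeta^2}{2v+2R\zeta/3}\Big).$$

(c) ([11, Theorem 1.1]) *Let $X_j$ be independent centered real vectors with $\|X_j\|\le R$ and $\sum\mathbb E\langle e,X_j\rangle^2\le v$ for all unit vectors $e$. Then $Z=\|\sum X_j\|$ satisfies*
$$\mathbb P(Z\ge\mathbb EZ+\zeta)\le\exp\Big(-\frac{\zeta^2}{2v+4R\,\mathbb EZ+3R\zeta}\Big).$$

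In the next two theorems, the $\phi_{jk}$ are arbitrary real vectors of period $L$ in $j$. The parameters $d$, $q$ and $n_j$ may vary with $M$. The support is deterministic; random supports are handled by conditioning.

Given real vectors $y_{jt}$ for $t\in S$, also of period $L$, we write
$$\rho_{jkt}=\langle\phi_{jk},y_{jt}\rangle,\qquad V_k=\operatorname{av}_j\sum_{t\in S}\rho_{jkt}^2.$$

### 2.2 A lower bound

**Theorem 2.1.** *Assume (H1)–(H3) and $c(\log M)^3\le N\le M^{o(1)}$. Let $\mu$ be a probability measure on $\Gamma$ with $\max_k\mu_k\le e^{-h}$, where $h\ge c\log M$. Suppose that $\|\phi_{jk}\|\le C$ on the support of $\mu$, and that*
$$G_j=\sum_k\mu_k\phi_{jk}\phi_{jk}^T,\qquad K_t=\operatorname{av}_j\phi_{jt}^TG_j^{-1}\phi_{jt}$$
*satisfy $\|G_j^{-1}\|\le M^{o(1)}$ and $K_t>0$ for $t\in S$. If, for a fixed $\eta\in(0,1)$,*
$$N\le(1-\eta)\,h\sum_{t\in S}K_t^{-1},$$
*then with probability tending to one $x^0$ is not a minimizer of (1.1).*

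*Proof.* The set $\{k:2k\in S+S\}$ contains $S$ and has measure at most $s^2e^{-h}\le M^{-c}$. Conditioning $\mu$ on its complement changes $h$ and every $K_t$ by a factor $1+o(1)$. After decreasing $\eta$, we may thus assume that this set has measure zero.

Put $T=\sum_tK_t^{-1}$. Since $h\le\log M$, we have $T\ge N/h\ge1$. Let $\xi$ be supported on $S$ with $\xi_t=\sigma_t/K_t$. It suffices to find $x$ with
$$Ax=A\xi,\qquad\|x\|_1<T.\tag{2.1}$$
Indeed, for small $\theta>0$ the vector $x^0-\theta\xi+\theta x$ is then feasible and has norm at most $\|x^0\|_1-\theta T+\theta\|x\|_1$.

*Step 1: decomposing the data.* Take $y_{jt}=G_j^{-1}\phi_{jt}/K_t$. Then
$$\sum_k\mu_kV_k=\sum_t\operatorname{av}_jy_{jt}^TG_jy_{jt}=T.$$
Cauchy–Schwarz in the inner products defined by the $G_j$ gives $V_k\le M^{o(1)}T$ on the support of $\mu$. In Steps 1–4, only indices with $\mu_kV_k>0$ are used. Define
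$$\tau^2=\frac{(1-\eta/2)h}{N},\qquad m_k=\frac{\mu_k\sqrt{V_k}}{\tau},\qquad \gamma_{jk}(z)=\frac{\tau}{\sqrt{V_k}}\sum_t\sigma_t\rho_{jkt}e^{it\cdot z}.$$
These definitions give
$$\sum_km_k\phi_{jk}\gamma_{jk}(z_j)=(A\xi)_j,\qquad \sum_{j=1}^N\int|\gamma_{jk}|^2=(1-\eta/2)h.\tag{2.2}$$
Moreover,
$$\sum_km_k\le\sqrt T/\tau\le(1-\eta/4)T,\qquad \max_km_k\le e^{-h}M^{o(1)}T.\tag{2.3}$$

*Step 2: fixing the signs.* By periodicity, $\int|\gamma_{jk}|^2\le L\tau^2\le C(\log M)^{-2}$. For fixed $z$, Lemma 2.1(a) yields
$$\mathbb P\big(|\gamma_{jk}(z)|>(\log M)^{-1/4}\big)\le4\exp\big(-c(\log M)^{3/2}\big).$$
By Bernstein's derivative inequality, $\|\gamma_{jk}\|_\infty$ is at most twice its maximum on a grid of mesh at most $1/(dq)$. Such a grid needs at most $(8dq)^d\le\exp(C\log M\log\log M)$ points. A union bound shows that, with probability tending to one,
$$\max_{j,k}\|\gamma_{jk}\|_\infty\le2(\log M)^{-1/4}.$$
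Fix signs with this property. All further expectations are over the points.

*Step 3: Riesz products.* Set
$$a_{jk}(z)=2\operatorname{Re}\big(\gamma_{jk}(z)e^{-ik\cdot z}\big),\qquad W_k=\prod_{j=1}^N\big(1+a_{jk}(z_j)\big)>0.$$
Since $2k\notin S+S$, we have $\int a_{jk}=0$ and $\int a_{jk}^2=2\int|\gamma_{jk}|^2$. In particular, $\mathbb EW_k=1$. Define
$$Z_{0k}=W_k-1,\qquad Z_{jk}=W_ke^{ik\cdot z_j}-\gamma_{jk}(z_j)\quad(1\le j\le N).$$

Call $(k,k')$ *good* if both of the following hold:

- $(S-k)\cup(k-S)$ is disjoint from $(S-k')\cup(k'-S)$;
- $\{k\}\cup(2k-S)$ is disjoint from $\{k'\}\cup(2k'-S)$.

For each $k$, at most $6s^2$ values of $k'$ fail to give a good pair. We claim that good pairs satisfy
$$\mathbb EZ_{jk}\overline{Z_{jk'}}=0\qquad(0\le j\le N).\tag{2.4}$$
The first condition gives $\int a_{ik}a_{ik'}=0$ for every $i$, which proves the case $j=0$. For $j\ge1$, it allows us to integrate out all points except $z_j$. What remains is the inner product of
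$$(1+a_{jk})e^{ik\cdot z}-\gamma_{jk}=e^{ik\cdot z}+\overline{\gamma_{jk}}\,e^{2ik\cdot z}$$
with the corresponding function for $k'$. Their spectra are disjoint by the second condition, so (2.4) follows.

*Step 4: truncation.* Let $R=e^{(1-\eta/4)h}$ and $\delta=\eta/8$. For a good pair, abbreviate $a=a_{jk}$ and $a'=a_{jk'}$. Both are uniformly $o(1)$, so Taylor's formula gives
$$\int(1+a)^{1+\delta}(1+a')\le1+\Big(\frac{\delta(1+\delta)}2+o(1)\Big)\int a^2.$$
The same bound holds with $a'$ replaced by zero. Multiplying over $j$ and using (2.2), we obtain
$$\mathbb E\big[W_k\mathbf 1_{W_k>R}(1+W_{k'})\big]\le2R^{-\delta}e^{(\delta(1+\delta)(1-\eta/2)+o(1))h}\le2e^{-(\eta^2/64-o(1))h}.\tag{2.5}$$

Put $\widetilde W_k=W_k\mathbf 1_{W_k\le R}$, and define $\widetilde Z_{jk}$ with $\widetilde W_k$ in place of $W_k$. Both $|Z_{jk}|$ and $|\widetilde Z_{jk}|$ are at most $1+W_k$, and their difference has modulus $W_k\mathbf 1_{W_k>R}$. Hence (2.4) and (2.5) give
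$$\big|\mathbb E\widetilde Z_{jk}\overline{\widetilde Z_{jk'}}\big|\le M^{-c}\quad\text{for good pairs}.$$
For every pair, this quantity is at most $2(R+1)$. By (2.3), uniformly in $j$,
$$\sum_{k,k'}m_km_{k'}\big|\mathbb E\widetilde Z_{jk}\overline{\widetilde Z_{jk'}}\big|\le\big(M^{-c}+s^2M^{o(1)}Re^{-h}\big)T^2\le M^{-c'}T^2.$$

Now set $x'_k=m_k\widetilde W_k$. By (2.2),
$$\|x'\|_1=\sum_km_k+\sum_km_k\widetilde Z_{0k},\qquad (Ax'-A\xi)_j=\sum_km_k\phi_{jk}\widetilde Z_{jk}.$$
Since $N\le M^{o(1)}$, Markov's inequality shows that, with probability tending to one,
$$\|x'\|_1\le(1-\eta/4+o(1))T,\qquad\|Ax'-A\xi\|\le M^{-c}T.$$

*Step 5: removing the residual.* Let $D=\operatorname{diag}(\mu_k)$. The diagonal blocks of $ADA^*$ are the $G_j$. By orthogonality of characters, each other block has expected squared Frobenius norm at most $C\sum_k\mu_k^2\le Ce^{-h}$. Thus, with probability tending to one, the off-diagonal part has norm at most $M^{-c}$, and $\|(ADA^*)^{-1}\|\le M^{o(1)}$.

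Put $e=Ax'-A\xi$ and $x''=DA^*(ADA^*)^{-1}e$. Then $Ax''=e$, and
$$\|x''\|_1^2\le\sum_{\mu_k>0}\frac{|x''_k|^2}{\mu_k}=e^*(ADA^*)^{-1}e=o(T^2).$$
Hence $x=x'-x''$ satisfies (2.1). ∎

### 2.3 An upper bound

**Theorem 2.2.** *Assume (H1)–(H3) and $N\ge c(\log M)^3$. Suppose that $\operatorname{av}_j\langle\phi_{jt},y_{jt}\rangle=1$ for $t\in S$, that all $\phi_{jk}$ and $y_{jt}$ have norm at most $C$, and that for every $j$*
$$\Big\|\sum_{t\in S}\phi_{jt}\phi_{jt}^T\Big\|+\Big\|\sum_{t\in S}y_{jt}y_{jt}^T\Big\|\le\frac{CN}{\log M}.$$
*If, for a fixed $\eta\in(0,1)$,*
$$\sum_{k\notin S,\ V_k>0}\exp\big(-(1-\eta)N/V_k\big)\to0,\tag{2.6}$$
*then with probability tending to one $x^0$ is the unique minimizer of (1.1).*

*Proof.* Fix a small $\delta>0$. Let $B$ have the columns $N^{-1}(y_{jt}e^{it\cdot z_j})_{j\le N}$ for $t\in S$, and put $H=A_S^*B$. Then
$$H=\frac1N\sum_jD_j^*\Theta_jD_j,\qquad D_j=\operatorname{diag}(e^{it\cdot z_j})_{t\in S},\quad\Theta_j=(\rho_{jtt'})_{t,t'\in S},$$
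and $\mathbb EH=I$. The norm of $\Theta_j$, and the squared norm of each of its rows and columns, are $O(N/\log M)$. Averaging conjugation by $D_j$ keeps only the diagonal of a matrix. So Lemma 2.1(b) applies to the centered summands with $R,v=O(1/\log M)$, and
$$\mathbb P(\|H-I\|>\delta)\le2sM^{-c\delta^2}\to0.$$

For $k\notin S$, let $g_k$ be the $k$th row of $A^*B$, so that
$$g_{kt}=\frac1N\sum_j\rho_{jkt}e^{i(t-k)\cdot z_j}.$$
For $|\theta|=1$, the real vector $(\operatorname{Re}\theta\omega_tg_{kt})_{t\in S}$ is a sum of independent centered vectors. Its expected squared norm is exactly $V_k/(2N)$, which is $O(1/\log M)$. Lemma 2.1(c), with $v=C/N$ and $R=C(N\log M)^{-1/2}$, gives
$$\big\|(\operatorname{Re}\theta\omega_tg_{kt})_t\big\|\le\sqrt{V_k/(2N)}+\delta/\sqrt{\log M},$$
except with probability $\exp(-c\delta^2(\log M)^{3/2})$.

Fix a multiple $m$ of four with $\cos(\pi/m)\ge1-\delta$. With probability tending to one, the last estimate holds for all $k\notin S$ and all $m$th roots of unity $\theta$, and $\|H-I\|\le\delta$. Fix such points. Taking $\theta=1$ and $\theta=i$ also gives $\|g_k\|\le C/\sqrt{\log M}$.

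The vector $p=A^*BH^{-1}\sigma$ equals $\sigma$ on $S$. For $k\notin S$,
$$\operatorname{Re}\theta p_k=\sum_t\epsilon_t\operatorname{Re}\big(\theta\omega_t(g_kH^{-1})_t\big).$$
Since $\|H^{-1}-I\|\le2\delta$, Lemma 2.1(a) gives
$$\mathbb P(|p_k|\ge1)\le m\exp\bigg(-\frac{(1-\delta)^2}{\big(\sqrt{V_k/N}+C\delta/\sqrt{\log M}\big)^2}\bigg).$$
For small enough $\delta$, this is at most $mM^{-2}$ when $V_k\le N/(4\log M)$, and at most $m\exp(-(1-\eta)N/V_k)$ otherwise. By (2.6), with probability tending to one $|p_k|<1$ for all $k\notin S$.

Finally, let $0\ne v\in\ker A$. As $H$ is invertible, $v$ is not supported on $S$. Since $p^*v=0$,
$$\|x^0+v\|_1-\|x^0\|_1\ge\sum_{k\notin S}(1-|p_k|)|v_k|>0.\qquad∎$$

### 2.4 The threshold in fixed dimension

Let $Q=[-1,1]^d$. Suppose that $\phi_{jk}=\phi_j(k/q)$, where each $\phi_j:Q\to\mathbb R^{n_j}$ is continuous with linearly independent components, and $\phi_1,\dots,\phi_L$ have no common zero. By homogeneity, the weights $w_k=w(k/q)$ lead to $\phi_j=P_j/w$.

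Call a probability measure $\mu$ on $Q$ *nondegenerate* if all the matrices $G_j(\mu)=\int\phi_j\phi_j^T\,d\mu$ are invertible. For such $\mu$, set
$$K_\mu(u)=\operatorname{av}_j\phi_j(u)^TG_j(\mu)^{-1}\phi_j(u).\tag{2.7}$$

**Theorem 2.3.** *Assume (H1)–(H3), with $d$ and the above functions $\phi_j$ fixed. Suppose that $s^{-1}\sum_{t\in S}\delta_{t/q}$ converges weakly to $\nu$. Then the threshold is $\Lambda s\log M$, where*
$$\Lambda=\sup_\mu\int\frac{d\nu}{K_\mu}=\inf_y\max_{v\in Q}\ \operatorname{av}_j\int\langle\phi_j(v),y_j(u)\rangle^2\,d\nu(u).\tag{2.8}$$
*Here $\mu$ ranges over nondegenerate probability measures, and $y=(y_1,\dots,y_L)$ ranges over continuous maps with $\operatorname{av}_j\langle\phi_j,y_j\rangle\equiv1$.*

*Proof.* Consider
$$F(y,\mu)=\operatorname{av}_j\int y_j^TG_j(\mu)y_j\,d\nu.$$
It is convex and continuous in $y$, and affine and weakly continuous in $\mu$. The set of all probability measures on $Q$ is compact and convex, so $\inf_y\max_\mu F=\sup_\mu\inf_yF$ by the minimax theorem [15]. The left side is the last expression in (2.8).

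For nondegenerate $\mu$, Cauchy–Schwarz shows that $y_j=G_j(\mu)^{-1}\phi_j/K_\mu$ minimizes $F$, with value $\int d\nu/K_\mu$. Mixing any $\mu$ with a proportion $\delta$ of the uniform measure makes it nondegenerate and retains at least the fraction $1-\delta$ of $F$. This proves (2.8), and also $0<\Lambda<\infty$.

Let $N\sim(1+\varepsilon)\Lambda s\log M$. Choose a nearly optimal $y$ and put $y_{jt}=y_j(t/q)$. The matrices $s^{-1}\sum_ty_{jt}y_{jt}^T$ converge, so eventually $\max_kV_k\le(1+\varepsilon/2)\Lambda s$. Thus (2.6) holds for small $\eta$. The other hypotheses of Theorem 2.2 follow from boundedness.

Let $N\sim(1-\varepsilon)\Lambda s\log M$. Choose a nearly optimal $\mu$. The integral in (2.8) is weakly continuous at nondegenerate measures, so we may take $\mu$ with a positive continuous density. Let $\mu_k$ be proportional to this density at $k/q$. We can then take $h=\log M-O(1)$, and $s^{-1}\sum_tK_t^{-1}\to\int d\nu/K_\mu$. Theorem 2.1 applies. ∎

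**Corollary 2.1.** *In Theorem 2.3, if $\nu$ is a point mass, then $\Lambda\ge1$.*

*Proof.* If $\nu=\delta_u$, take $v=u$ in (2.8) and use $\operatorname{av}_j\langle\phi_j(u),y_j(u)\rangle^2\ge1$. ∎

Consequently, in this setting no coherence or RIP argument can guarantee recovery of all $s$-sparse polynomials from $(1-\varepsilon)s\log M$ random points. This holds for any fixed collection of derivatives.

## 3 Optimal directions and weights

### 3.1 Directions

For random supports, $\nu$ is the uniform measure on $Q$. We need the following comparison.

**Lemma 3.1.** *Let $u$ be uniform on $Q$, let $\Pi$ be an orthogonal projection of rank $r$, and let $\beta>0$. Then*
$$\mathbb Ee^{-\beta\|\Pi u\|^2}\ge\big(\mathbb Ee^{-\beta u_1^2}\big)^r.$$

*Proof.* Put $g(x)=\sqrt{\beta/\pi}\,e^{-\beta x^2}$ and $\psi=g*\frac12\mathbf 1_{[-1,1]}$. Let $\gamma$ be the centered Gaussian density with $\gamma(0)=\psi(0)$. Since $\psi(0)<g(0)$, we have $\gamma=g*\gamma_1$ for a Gaussian density $\gamma_1$.

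The function $\frac12\mathbf 1_{[-1,1]}-\gamma_1$ has at most four sign changes. Hence $e^{\beta x^2}(\psi-\gamma)(x)$ is a two-sided Laplace transform of a function with at most four sign changes. By Laguerre's rule of signs, it has at most four real zeros, counted with multiplicity.

As $\psi-\gamma$ is even and vanishes at zero, it has at most one positive zero. It is negative near infinity and has integral zero. It follows that
$$\int_{-x}^x\psi\ge\int_{-x}^x\gamma\qquad(x>0).$$

Kanter's theorem [9] states that, for even log-concave densities, this inequality implies $\psi^{\otimes d}(E)\ge\gamma^{\otimes d}(E)$ for all closed symmetric convex sets $E$. Take $E=\{x:\|\Pi x\|\le\delta\}$ and let $\delta\to0$. Comparing the densities of the two projections at zero gives
$$(\beta/\pi)^{r/2}\,\mathbb Ee^{-\beta\|\Pi u\|^2}\ge\gamma(0)^r=(\beta/\pi)^{r/2}\big(\mathbb Ee^{-\beta u_1^2}\big)^r.\qquad∎$$

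**Theorem 3.1.** *In the setting of Theorem 2.3, consider Problem 1 with $w\equiv1$ and uniform $\nu$. Every choice of $r$ linearly independent directions satisfies*
$$\Lambda\ge I_r:=\int_{[0,1]^r}\frac{du}{1+\|u\|^2},$$
*and coordinate directions give equality.*

*Proof.* Only the span of the directions matters, so take them orthonormal and let $\Pi$ project onto it. For $\mu$ uniform on the vertices of $Q$, we have $G(\mu)=I$ and $K_\mu=1+\|\Pi u\|^2$. By Lemma 3.1,
$$\Lambda\ge\int_0^\infty e^{-\beta}\,\mathbb Ee^{-\beta\|\Pi u\|^2}\,d\beta\ge I_r.$$

For $\phi=(1,u_1,\dots,u_r)$, take $y=\phi/\|\phi\|^2$ in (2.8). By symmetry, $Y=\int yy^Td\nu$ is diagonal, and its trace is $I_r$. Thus $\phi(v)^TY\phi(v)\le I_r$ on $Q$, and $\Lambda\le I_r$. ∎

We have $I_1=\pi/4$ and $I_2\approx0.640$. Jensen's inequality gives $1/I_r<1+r/3$, although each point supplies $r+1$ numbers.

### 3.2 Weights

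A suitable weight removes this loss, for derivatives of any order.

**Theorem 3.2.** *In the setting of Theorem 2.3, let $\phi_j=P_j/w$ with $w$ positive and continuous, and let $\nu$ have a positive density. Put $\bar n=\operatorname{av}_jn_j$. Then $\Lambda\ge1/\bar n$, with equality if and only if $K_\nu$ is constant. Some such weight $w$ attains equality.*

*Proof.* Since $\int K_\nu\,d\nu=\bar n$, Jensen's inequality gives $\Lambda\ge\int d\nu/K_\nu\ge1/\bar n$. Equality forces $K_\nu\equiv\bar n$. Conversely, if $K_\nu\equiv\bar n$, the choice $y_j=G_j(\nu)^{-1}\phi_j/\bar n$ in (2.8) gives $\Lambda\le\max K_\nu/\bar n^2=1/\bar n$.

For existence, put $P=(P_1,\dots,P_L)$ and $n=L\bar n$. We minimize
$$J(\Sigma)=\int\log\frac{P^T\Sigma P}{\|P\|^2}\,d\nu$$
over positive definite block diagonal matrices $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_L)$ of determinant one.

Zero sets of nonzero polynomials are $\nu$-null. By compactness, there is therefore $\delta\in(0,1)$ such that
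$$\nu\{|\langle e,P\rangle|<\delta\|P\|\}\le1/(2n)$$
for every unit vector $e$ supported in one block. If $\lambda$ is the largest eigenvalue of $\Sigma$, the smallest is at least $\lambda^{1-n}$. Taking $e$ to be an eigenvector for $\lambda$ gives $J(\Sigma)\ge2\log\delta+\frac12\log\lambda$. Hence the minimum is attained.

At a minimizer, the Lagrange condition reads
$$\int\frac{P_jP_j^T}{P^T\Sigma P}\,d\nu=\frac1n\Sigma_j^{-1},$$
where the multiplier is found by taking traces against $\Sigma$. The weight $w=(P^T\Sigma P)^{1/2}$ then gives $K_\nu\equiv n/L=\bar n$. ∎

Multiplying the derivative rows by $\alpha$, as in [19, Theorem 2.2], does not change the feasible set. It affects ℓ₁ minimization once the columns are normalized, as they are in the definition of coherence. For $r$ coordinate directions this corresponds to
$$w_k=\big(1+\alpha^2(k_1^2+\dots+k_r^2)\big)^{1/2}.\tag{3.1}$$

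**Corollary 3.1.** *In the setting of Theorem 2.3, take uniform $\nu$, $r$ coordinate directions, and the weights (3.1) with $\alpha=a/q$ for fixed $a>0$. Then $\Lambda=1/(r+1)$ if and only if $a$ is the unique positive solution $a_r$ of*
$$g(a):=\int_{[0,1]^r}\frac{du}{1+a^2\|u\|^2}=\frac1{r+1}.$$

*Proof.* Write $u\in\mathbb R^r$ for the first $r$ coordinates and take $\phi=(1,au)/w$. Then $G(\nu)=\operatorname{diag}(g,\frac{1-g}rI_{r\times r})$, so
$$K_\nu=\frac{1/g+a^2\|u\|^2\,r/(1-g)}{1+a^2\|u\|^2}.$$
This is constant exactly when $g=1/(r+1)$. The function $g$ decreases strictly from one to zero. ∎

**Remark 3.1.** We have $a_1\approx2.331$, and $a_r>\sqrt3$ for all $r$ by Jensen's inequality. The coherence estimate [19, (2.9)] is minimized at $a=r^{-1/4}$. Optimizing that estimate therefore never gives the best threshold.

### 3.3 High dimensions

For a probability vector $p$ on $\{-q,\dots,q\}$, put $\operatorname{Ent}(p)=-\sum_lp_l\log p_l$ and $m(p)=\sum_ll^2p_l$. Define
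$$\bar m=\frac{q(q+1)}3,\qquad\kappa_q=\frac1{\bar m}\max_p\operatorname{Ent}(p)\,m(p).$$

**Theorem 3.3.** *Assume (H1)–(H3), with a random support, $q$ fixed and $d\to\infty$. The threshold is*

(a) *$sd\log(2q+1)$ for function values alone, with $w\equiv1$;*

(b) *$\kappa_qs$ for values and full gradients, with $w\equiv1$;*

(c) *$s\log(2q+1)$ for values and full gradients, with the weights (3.1), $r=d$, and any fixed $\alpha>0$.*

*Proof.* Part (a) follows from Theorems 2.1 and 2.2 with $\phi_k=y_t=1$ and uniform $\mu$.

With probability tending to one,
$$\|t\|^2=(1+o(1))\bar md\ \text{ uniformly on }S,\qquad\Big\|\frac1s\sum_{t\in S}tt^T-\bar mI\Big\|=o(1).\tag{3.2}$$
The first statement follows from Hoeffding's inequality for bounded variables and $\log s=o(d)$. In the second, the expected squared Frobenius norm is $O(d^2/s)=o(1)$. For the choices below, (3.2) gives the norm hypotheses of Theorem 2.2, because $N/\log M\asymp s/d$.

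(b) Take $\phi_k=(1,k)/\sqrt d$ and $y_t=\sqrt d\,(0,t)/\|t\|^2$. By (3.2),
$$V_k\le(1+o(1))\frac{s\|k\|^2}{\bar md^2}.$$
Group the nonzero $k$ by the empirical distribution $p$ of their coordinates. There are at most $(d+1)^{2q+1}$ groups, and the group of $p$ has at most $e^{d\operatorname{Ent}(p)}$ elements. For $N\sim(1+\varepsilon)\kappa_qs$ and small $\eta$, its contribution to (2.6) is at most
$$\exp\Big(d\operatorname{Ent}(p)-(1+\varepsilon/2)\frac{d\kappa_q\bar m}{m(p)}\Big)\le\exp\Big(-\frac{\varepsilon d\kappa_q\bar m}{2q^2}\Big).$$
This proves the upper bound.

For the lower bound, take a maximizer $p$. We may take it symmetric, since symmetrization preserves $m(p)$ and does not decrease entropy. For fixed small $\delta>0$, let $\mu$ be $p^{\otimes d}$ conditioned on
$$\{k:p^{\otimes d}(k)\le e^{-d(\operatorname{Ent}(p)-\delta)}\}.$$
This set has probability tending to one and is invariant under permutations and sign changes. Thus $G=d^{-1}\operatorname{diag}(1,m',\dots,m')$ with $m'\to m(p)$, and $K_t=1+\|t\|^2/m'$. With $h=d(\operatorname{Ent}(p)-\delta)-o(1)$, we obtain
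$$h\sum_tK_t^{-1}=(1+o(1))\,s\,(\operatorname{Ent}(p)-\delta)\,m(p)/\bar m.$$
Theorem 2.1 applies once $\delta$ is small enough.

(c) Take the unit vectors $\phi_k=(1,\alpha k)/w_k$ and $y_t=w_t(0,t)/(\alpha\|t\|^2)$. By (3.2), $\max_kV_k\le(1+o(1))s/d$, which gives the upper bound.

For uniform $\mu$, we have $G=\operatorname{diag}(g,\frac{1-g}dI_{d\times d})$, where $g=M^{-1}\sum_kw_k^{-2}$ satisfies $c/d\le g=o(1)$. Hence $K_t=(1+o(1))d$ uniformly on $S$. Theorem 2.1 with $h=\log M$ gives the lower bound. ∎

## 4 Examples

Both examples assume (H1)–(H3), fixed dimension and a random support.

**Example 4.1 (higher derivatives).** Let $d=1$ and $w\equiv1$, and observe $f,f',\dots,f^{(n-1)}$ at each point. The constants $\Lambda_n$ of Theorem 2.3 satisfy
$$\lim_{n\to\infty}n\Lambda_n=\pi/2.$$
Thus a derivative is worth, on average, $2/\pi$ of a function value in this limit.

For the lower bound, let $\mu$ have a positive continuous density $\mu'$. By [12], $n/K_\mu(u)\to\pi\sqrt{1-u^2}\,\mu'(u)$ almost everywhere. Fatou's lemma gives $\liminf n\Lambda_n\ge\frac\pi2\int\sqrt{1-u^2}\,d\mu$. Now concentrate $\mu$ near zero.

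For the upper bound, write $u=\cos\vartheta$ and $v=\cos\psi$ with $\vartheta,\psi\in[0,\pi]$, and let
$$K(u,v)=1+2\sum_{l=1}^{n-1}\cos l\vartheta\cos l\psi.$$
The usual Dirichlet kernel estimates give
$$K(u,u)\asymp n,\qquad|K(u,u)-n|\sin\vartheta\le C,\qquad|K(u,v)|\le C\min(n,|\vartheta-\psi|^{-1}).$$
Choose $y$ with $\langle\phi(v),y(u)\rangle=K(u,v)/K(u,u)$. The integral on the right of (2.8) is at most
$$\frac1{2n^2}\int_0^\pi K(u,v)^2\big(\sin\psi+|\vartheta-\psi|+C/n\big)\,d\vartheta\le\frac{\pi}{2n^2}\big(n+O(\log n)\big),$$
uniformly in $v$, since $\int_0^\pi K(u,v)^2d\vartheta=\pi K(v,v)$.

**Example 4.2 (Problem 2).** Let a fixed rational proportion $\theta\in(0,1)$ of the points supply $\partial_1f$, and let the others supply $f$. The experiment in [19, Example 4.3] has $\theta=3/4$.

For $w\equiv1$ we have $K_\mu=1-\theta+\theta u_1^2/\int v_1^2\,d\mu(v)$, so
$$\Lambda=\int_0^1\frac{du}{1-\theta+\theta u^2}.$$
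At $\theta=3/4$ this equals $4\pi/(3\sqrt3)\approx2.42$. The weight of Theorem 3.2 gives $\Lambda=1$.

The program [19, (1.16)] uses $w_k^2=1-\theta+\theta k_1^2$. We claim that its threshold is $\theta^{-1}s\log M$. In other words, it needs $s\log M$ derivative samples, whatever fixed proportion of function values accompanies them.

With probability tending to one, $|t_1|\ge\sqrt q$ on $S$. Take $y_{jt}=w_t/(\theta t_1)$ at derivative points and $y_{jt}=0$ elsewhere. Then $\max_kV_k\le(1+o(1))s/\theta$, and Theorem 2.2 gives the upper bound.

For the lower bound, multiply the value rows by $q$. For small fixed $\delta$, let $\mu$ be uniform on $\{k\in\Gamma:\delta q\le|k_1|\le2\delta q\}$. The vectors $\phi_{jk}$ are bounded on this set, the $G_j$ are bounded below, and $h=\log M-O(1)$. Moreover,
$$K_t\le(1+o(1))\big(\theta+4\delta^2q^2/t_1^2\big).$$
Hence $\sum_tK_t^{-1}\ge(1-o(1))\,s\int_0^1(\theta+4\delta^2/u^2)^{-1}du$. The integral tends to $1/\theta$ as $\delta\to0$, so Theorem 2.1 proves the claim.

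## 5 Conclusion

For random points, random signs and $(\log M)^3\le s\le M^{o(1)}$, we have found the exact gain from derivative data in the settings above. For random supports in fixed dimension, we have also identified optimal directions and the optimal weight. The results are asymptotic and do not predict success rates at the small sizes tested in [19]. Two questions remain.

- For $s=M^\beta$ with fixed $\beta\in(0,1)$ and random supports, we expect the threshold $\Lambda s\log(M/s)$ with the same $\Lambda$. We have not proved this.
- Our lower bounds concern ℓ₁ minimization at uniform random points. It would be interesting to know the best constants for designed points.
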